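# The Optimal Runtime of Sublinear SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor, the time needed to train a slack-constrained linear SVM from individual feature accesses. For $n$ examples in $d$ dimensions, average slack $\nu$ and accuracy $\varepsilon$, it is

$$\Theta\left(\frac{d}{\varepsilon^2}+\frac{n}{\varepsilon^2}\log\Big(1+\frac{1}{\varepsilon^2(1+\nu n)}\Big)\right)$$

whenever $n\gtrsim\varepsilon^{-2}$ and $d\gtrsim\varepsilon^{-2}\log n$. The upper bound holds for all $n$ and $d$, and for fixed $\nu>0$ it stays bounded as $n$ grows. This improves the $O(\varepsilon^{-2}(n+d)\log n)$ runtime of Hazan, Koren and Srebro, as well as the lower bound of Clarkson, Hazan and Woodruff.

## 1 Introduction

A linear SVM can be trained without reading most of the training set. Clarkson, Hazan and Woodruff [7] showed this for separable data. Hazan, Koren and Srebro [10] extended it to the soft-margin problem, where the margin is maximized subject to a total slack of $\nu n$. Their algorithm, SIMBA, finds an $\varepsilon$-approximate solution with probability $1/2$ in time $O(\varepsilon^{-2}(n+d)\log n)$, whatever the value of $\nu$.

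In this paper we find the optimal runtime as a function of all four parameters. With no slack, our method takes time $O(\varepsilon^{-2}(d+n\log(1/\varepsilon)))$. The logarithm shrinks as slack is added and disappears at $\nu n\approx\varepsilon^{-2}$. From there on the runtime is $O(d\varepsilon^{-2}+\nu^{-1}\varepsilon^{-4})$, for any number of examples. The method also adapts to the instance: $\nu n$ can be replaced, essentially, by the total hinge loss of the optimal predictor. Each of these bounds comes with a matching lower bound.

They concern the time to find the predictor and its margin, which together determine the slacks. SIMBA also lists the $n$ slacks. We show that the optimal time for this form of output, when $\nu$ is below a constant, is $\Theta(\varepsilon^{-2}(d+n\log((1+\nu n)/\varepsilon)))$.

To our knowledge, the guarantee of [10] was the best stated for this problem in the sublinear range. Later methods for the hard-margin problem [5, 6, 12] are faster at high accuracy but read every nonzero entry of the data; see the comparison in [12]. The Stochastic Batch Perceptron [8] needs only $O(\varepsilon^{-2})$ iterations, but each costs $O(nd)$ for a linear SVM. The previous lower bound was $\Omega(\varepsilon^{-2}(n+d))$ for $\nu=0$ [7]. Up to logarithms, an $n$-independent runtime is already suggested by the learning analysis of [10], which applies SIMBA to a sample. Our contribution is the exact order of the runtime, which needs both a different algorithm and new lower bounds.

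## 2 The SVM Optimization Problem

The input consists of vectors $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ of norm at most one, each already multiplied by its label, and parameters $\nu\in[0,1]$ and $\varepsilon\in(0,1/2]$. Put $S=\nu n$. The formulation of [10] is

$$\gamma^*=\max_{\mathbf w\in\mathcal K,\ \xi\ge0}\ \min_{i\in[n]}\ \langle\mathbf w,\mathbf x_i\rangle+\xi_i\qquad\text{s.t.}\quad\sum_i\xi_i\le S,\tag{1}$$

where $\mathcal K$ is the unit ball. Our upper bounds allow any closed convex subset of the ball that contains $0$ and admits a projection $\Pi$ in time $O(d)$. This will accommodate a bias term.

As in [8], we eliminate the slacks. Let

$$H(\mathbf w,\gamma)=\sum_i[\gamma-\langle\mathbf w,\mathbf x_i\rangle]_+ .$$

A pair $(\mathbf w,\gamma)$ is *feasible* if $\mathbf w\in\mathcal K$ and $H(\mathbf w,\gamma)\le S$. It is *$\varepsilon$-approximate* if also $\gamma\ge\gamma^*-\varepsilon$. The pair $(0,\nu)$ is feasible, and $\nu\le\gamma^*\le1+\nu$. For a feasible pair with $\gamma>0$, the predictor $\mathbf w/\gamma$ has norm at most $1/\gamma$ and total hinge loss at most $S/\gamma$.

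A small excess of slack can be traded for margin.

**Lemma 2.1.** *Let $\gamma,\delta>0$ and $k=\max\{1,S/\gamma\}$. If $\mathbf w\in\mathcal K$ and $H(\mathbf w,\gamma-\delta)\le S+k\delta$, then $(\theta\mathbf w,\gamma-2\delta)$ is feasible, where $\theta=1$ if $k=1$ and $\theta=\gamma/(\gamma+\delta)$ otherwise.*

Our bounds are stated in terms of

$$F(\varepsilon,k)=\frac d{\varepsilon^2}+\frac n{\varepsilon^2}\log\Big(1+\frac{\min\{n,\varepsilon^{-2}\}}k\Big),\qquad k^*=\max\Big\{1,\frac{S}{\gamma^*+\varepsilon}\Big\}.$$

Note that $k^*=\Omega(1+\nu n)$. We use a unit-cost RAM in which a feature access, a uniform random draw, and a real operation (including floor, square root and logarithm) each take constant time.

## 3 Overview: Earlier Primal-Dual Methods and Our Approach

### Multiplicative weights

The methods of [7, 10] keep a distribution over the examples. They update the predictor by online gradient steps [18] on sampled examples. They update the distribution multiplicatively, using clipped one-coordinate estimates of the margins. We retain the gradient steps and the estimator. We also use the idea from [7] of updating the predictor in only a small fraction of the rounds.

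A factor $\log n$ enters their analysis twice: in the regret of multiplicative weights, and in a union bound over the estimation errors. Substituting a generic bandit algorithm does not remove it, since the logarithm is necessary in regret bounds against adaptive adversaries [2].

### Counters and a price for slack

We give each example a counter $q\ge1$ that accumulates its estimated margin deficits, as in Page's CUSUM test [14]. The example is *probed*, by reading one coordinate, at a rate proportional to $q^2$. It is *selected* for a gradient step at a rate proportional to $q^2(q-1)$. Suspicious examples are therefore measured more precisely. Polynomial weights play a similar role in the INF bandit algorithm [1], which [16] pairs with gradient descent. Increasing precision on surviving candidates is also how median elimination [9] avoids a union bound.

SIMBA assigns slack to the heaviest examples, which requires comparing all $n$ weights. We assign it to every example whose weight exceeds a scalar price $\lambda$. The price decays slowly, and it rises when an example holding slack is selected. We control it by an exponential supermartingale, of the kind used in high-probability bandit analyses [13].

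### Why this is faster

The weights are never normalized, so an example affects the rest of the computation only when it is selected. This has two consequences. First, a counter need not be simulated unless its example will later be drawn. Second, the estimation errors can be charged to the $O(\varepsilon^{-2})$ selected examples instead of to all $n$. This charging argument is the main step of the analysis. It is close in spirit to stable sample compression [4].

## 4 Algorithm and Analysis

The core of the method tests a proposed margin $\gamma$ at precision $\eta$. Write $\operatorname{clip}(z,C)$ for the point of $[-C,C]$ closest to $z$. In round $t$, define the deficit, weight and slack of example $i$ by

$$g_t(i)=\gamma-\langle\mathbf w_t,\mathbf x_i\rangle,\qquad u_t(i)=\frac kn\,q_t(i)^2(q_t(i)-1),\qquad \xi_t(i)=(g_t(i)+4)\,\mathbf 1[u_t(i)>\lambda_t].$$

We call $i$ *saturated* if $u_t(i)>\lambda_t$. The values $g_t(i)$ and $\xi_t(i)$ are computed only for a selected example.

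**Algorithm 1** Test$(\gamma,k,\eta)$

**Input:** $\gamma\in[0,2]$, $k\in[1,n]$ with $S\le2k$, and $\eta\in(0,1/20]$.

1. Set $M=200$, $L=\log(e+\min\{n,\eta^{-2}\}/k)$ and $T=\lceil 8MLn/(k\eta^2)\rceil$.
2. Set $\rho=L/(\eta^2T)$, $\sigma=n/(k\eta^2T)$ and $\beta=\sigma\eta\nu$.
3. Initialize $\mathbf w_1=0$, $\lambda_1=1$, and $q_1(i)=1$ for all $i$.
4. For $t=1,\dots,T$:
   - **Selection.** Draw $i_t$ uniformly from $[n]$ and select it with probability $\sigma u_t(i_t)$.
   - **Predictor.** If it is selected, set $\mathbf w_{t+1}=\Pi(\mathbf w_t+\eta\mathbf x_{i_t})$ and $\alpha_t=\eta\xi_t(i_t)/u_t(i_t)$. Otherwise set $\mathbf w_{t+1}=\mathbf w_t$ and $\alpha_t=0$.
   - **Price.** Set $\lambda_{t+1}=\max\{14\eta,\ (1-\beta)\lambda_t/(1-\alpha_t)\}$.
   - **Counters.** Probe each $i$ independently with probability $\rho q_t(i)^2$. A probe produces a value $v$, defined below, and sets $q_{t+1}(i)=\max\{1,q_t(i)+\eta v\}$. Other counters are unchanged.
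   - **Stopping.** If $\lambda_{t+1}+\eta^2\cdot(\text{number of selections so far})>M$, return FAIL.
5. Return $\bar{\mathbf w}=\frac1T\sum_{t\le T}\mathbf w_t$.

A probe of a saturated example produces $v=-4$. Any other probe draws a fresh coordinate $j$ with probability $\mathbf w_t(j)^2/\|\mathbf w_t\|^2$ and produces

$$v=\operatorname{clip}\Big(\gamma-\mathbf x_i(j)\frac{\|\mathbf w_t\|^2}{\mathbf w_t(j)},\ \frac1{2\eta}\Big),$$

with $v=\gamma$ if $\mathbf w_t=0$. Appendix B checks that the probabilities above are at most one and proves the next three lemmas.

**Lemma 4.1 (Completeness).** *If $\gamma+15\eta\le\gamma^*$, the test fails with probability at most $1/2$.*

**Lemma 4.2 (Soundness).** *On every input,*
$$\mathbb E\Big[\mathbf 1[\text{no failure}]\,\big[H(\bar{\mathbf w},\gamma-104\eta)-S\big]_+\Big]\le800\,\eta k .$$

**Lemma 4.3 (Cost).** *The test can be implemented in expected time $O(F(\eta,k))$.*

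The full algorithm searches for $\gamma^*$ with increasing precision.

**Algorithm 2** SVM-Search$(\varepsilon,\nu)$

1. Set $J=\lceil\log_{4/3}(1/\varepsilon)\rceil$ and $(\mathbf w,a)=(0,\nu)$.
2. For $j=J,J-1,\dots,1$:
   - Set $\Delta_j=(3/4)^{J-j}$, $\gamma=a+\Delta_j/2$, $k=\max\{1,S/\gamma\}$ and $\eta=10^{-6}\Delta_j/j^3$.
   - Run Test$(\gamma,k,\eta)$ independently $j+4$ times.
   - If some run returns a vector $\bar{\mathbf w}$, set $(\mathbf w,a)=(\theta\bar{\mathbf w},a+\Delta_j/4)$, with $\theta$ as in Lemma 2.1 for $\delta=\Delta_j/8$.
3. Return $(\mathbf w,a)$.

**Theorem 4.4 (Main).** *With probability at least $3/4$, Algorithm 2 returns an $\varepsilon$-approximate solution of (1) within time*

$$O\left(\frac d{\varepsilon^2}+\frac n{\varepsilon^2}\log\Big(1+\frac{\min\{n,\varepsilon^{-2}\}}{k^*}\Big)\right).$$

*For $\nu>0$ this is $O\big(d\varepsilon^{-2}+(\gamma^*+\varepsilon)\nu^{-1}\varepsilon^{-4}\big)$, for every $n$.*

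*Proof (outline).* At the start of stage $j$, the pair $(\mathbf w,a)$ is feasible and $\gamma^*\le a+\Delta_j$. If a run succeeds, Lemmas 4.2 and 2.1 justify raising $a$. If all runs fail, Lemma 4.1 justifies lowering the upper bound. The error probabilities are summable over $j$. The costs decay geometrically in $j$, up to a polynomial factor, so the search adds only a constant factor. Appendix A gives the full proof. □

**Adding a bias.** To include a bias $b\in[-1,1]$ as in [10], start from the original labeled points and use the examples $y_i(\mathbf x_i,1)/\sqrt2$. Take $\mathcal K=\{(\mathbf w,b)/\sqrt2:\|\mathbf w\|\le1,\ |b|\le1\}$. All margins are halved, so running the algorithm with $\nu/2$ and $\varepsilon/2$ gives the same guarantee.

**Listing the slacks.** The vector $\xi$ is not needed for prediction. When it is wanted, it can be produced within the following bound, which never exceeds SIMBA's.

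**Proposition 4.5.** *With probability at least $1/2$, an explicit pair $(\mathbf w,\xi)$ that is feasible for (1) and has value at least $\gamma^*-\varepsilon$ can be found within time*
$$O\Big(\frac d{\varepsilon^2}+\frac n{\varepsilon^2}\log\big(1+\min\{n,(1+\nu n)/\varepsilon\}\big)\Big).$$

## 5 Runtime Analysis for Learning

Suppose now that the examples are drawn i.i.d. from a distribution on the unit ball. The bound $F(\eta,k)\le d\eta^{-2}+(n/k)\eta^{-4}$ depends on the sample size only through $n/k$. We can therefore use a large sample at no extra cost, and an elementary generalization bound suffices.

**Corollary 5.1.** *Let $B\ge1$, $R\ge0$ and $\delta>0$ be given, and suppose some predictor of norm at most $B$ has expected hinge loss at most $R$. Put $r=(R+\delta)/\delta$. With probability at least $3/4$, a predictor of norm at most $2B$ and expected hinge loss at most $R+\delta$ can be found in expected time*
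$$O\Big(B^2d\,r^2+\frac{B^4}{\delta}\,r^3\Big).$$

Corollary 5.1 of [10] has the same polynomial terms. The version here has no logarithmic factors, and it bounds the hinge loss, which dominates the classification error. When $\delta=\Omega(R)$, the runtime is $O(B^2d+B^4/\delta)$, against $O(B^2d/\delta)$ for the online approach.

## 6 Lower Bounds

Let $\mathcal K$ be the unit ball. We say that $Q$ accesses *suffice* for a class of instances if some randomized algorithm, on each instance of the class, is correct and reads at most $Q$ entries with probability at least $1/2$. In parts (a) and (b) below, the algorithm need only output the vector $\mathbf w$ of an $\varepsilon$-approximate pair.

**Theorem 6.1.** *There are absolute constants $c,C>0$ such that the following holds whenever $\varepsilon\le c$, $n\ge C\varepsilon^{-2}$ and $d\ge C\varepsilon^{-2}\log n$.*

*(a) For every $\nu\in[0,1]$, solving (1) requires $\Omega(F(\varepsilon,1+\nu n))$ accesses.*

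*(b) For every integer $K$ with $\max\{1,\nu n\}\le K\le\min\{cn,1+\nu n/\varepsilon\}$, it requires $\Omega(F(\varepsilon,K))$ accesses on instances with $k^*=\Theta(K)$.*

*(c) If $\nu\le c/2$ and $\xi$ must be listed, it requires $\Omega\big(\varepsilon^{-2}(d+n\log((1+\nu n)/\varepsilon))\big)$ accesses.*

So Theorem 4.4 and Proposition 4.5 are optimal in these ranges. Up to the constant $C$, the conditions on $n$ and $d$ hold whenever SIMBA's runtime bound is below $nd$.

The hard instances hide about $\varepsilon^{-2}$ important examples among many others of nearly the same distribution. A correct algorithm can overlook only about $K$ of them, and so small a miss rate forces the logarithm. The same effect is known in the selection of several good bandit arms [11]. Here we must also exclude a predictor that fits the hidden examples without locating them. The proof is in Appendix C.

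## 7 Summary

We have determined the runtime of sublinear soft-margin SVM training up to a constant factor, both with and without an explicit list of slacks. The algorithm rests on three choices:

- unnormalized counters that control their own sampling rates;
- a scalar price that allocates slack without comparing examples;
- simulating only those counters that will be consulted.

Our constants are large, and we make no claim about practical speed. The lower bounds leave open the high-accuracy range $\varepsilon^{-2}\gg\min\{n,d\}$, where methods that read the whole input can be faster.

## A Proofs deferred from the text

**Proof of Lemma 2.1.** If $k=1$, then $H(\mathbf w,\gamma-2\delta)\le[H(\mathbf w,\gamma-\delta)-\delta]_+\le S$. Otherwise $S+k\delta=S/\theta$, and homogeneity gives $H(\theta\mathbf w,\theta(\gamma-\delta))\le S$. Finally, $\theta\mathbf w\in\mathcal K$ and $\theta(\gamma-\delta)=\gamma-2\theta\delta\ge\gamma-2\delta$. □

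**Proof of Theorem 4.4.** At the start of stage $j$ we always have $\nu\le a$ and $a+\Delta_j\le1+\nu$. Hence $\nu<\gamma\le2$, which gives $k\le n$ and $S\le2k$. Every call to the test is therefore valid.

Put $\delta=\Delta_j/8$, so that $\delta\ge104\eta$. Call stage $j$ *bad* if one of the following occurs:

- all runs fail although $\gamma^*>\gamma+\Delta_j/4$;
- some run returns $\bar{\mathbf w}$ with $H(\bar{\mathbf w},\gamma-\delta)>S+k\delta$.

By Lemma 4.1, the first event has probability at most $2^{-j-4}$. By Lemma 4.2 and Markov's inequality, the second has probability at most $800(j+4)\eta/\delta\le0.032/j^2$. So the probability that any stage is bad is less than $1/8$.

Consider the invariant that $(\mathbf w,a)$ is feasible and $\gamma^*\le a+\Delta_j$. It holds for $j=J$. A stage that is not bad preserves it, with $\Delta_{j-1}=3\Delta_j/4$. Indeed, if a run succeeds, the new pair is feasible by Lemma 2.1 and the upper bound is unchanged. If none succeeds, then $\gamma^*\le a+3\Delta_j/4$. Since $\Delta_0\le\varepsilon$, the output is $\varepsilon$-approximate when no stage is bad.

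For the runtime, consider a stage $j\ge1$ that starts with the invariant in force. Then $\Delta_j>\varepsilon$ and
$$\gamma\le\gamma^*+\Delta_j\le(\gamma^*+\varepsilon)\Delta_j/\varepsilon,$$
so $k\ge k^*\varepsilon/\Delta_j$. Also $\eta^{-2}=O(j^6\Delta_j^{-2})=O(j^6\varepsilon^{-2})$. Using $\log(1+sx)\le s\log(1+x)$ for $s\ge1$, we get
$$F(\eta,k)\le O\Big(j^6\frac{\varepsilon^2}{\Delta_j^2}\cdot j^6\frac{\Delta_j}\varepsilon\Big)F(\varepsilon,k^*)\le O\big(j^{12}(3/4)^j\big)F(\varepsilon,k^*).$$

Multiply by $j+4$ and sum over $j$. By Lemma 4.3, the expected time until termination or the end of the first bad stage is $O(F(\varepsilon,k^*))$. This time exceeds eight times its expectation with probability at most $1/8$, which proves the first claim. The second follows from $\log(1+x)\le x$. □

**Proof of Proposition 4.5.** Let $(\mathbf w,\gamma)$ be an $\varepsilon$-approximate pair from Theorem 4.4, and put $m_i=\langle\mathbf w,\mathbf x_i\rangle$. Call $i$ *low* if $m_i<\gamma-\varepsilon$. There are at most $V=\min\{n,S/\varepsilon\}$ low examples.

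The unclipped coordinate estimator has mean $m_i$ and variance at most one. After $O(d)$ preprocessing [17], a median of means estimates $m_i$ within $\varepsilon$, with failure probability $p$, in time $O(\varepsilon^{-2}\log(1/p))$.

For each $i$, compute fresh estimates $\hat m_i$ at levels $\ell=0,1,\dots$, with failure probabilities $p_\ell=(20(2+V))^{-2^\ell}$. The last level is the first with $p_\ell\le1/(20n)$. As soon as an estimate is at least $\gamma-2\varepsilon$, stop and set $\xi_i=0$. If this never happens, set $\xi_i=\gamma-\varepsilon-\hat m_i$ using the last estimate.

Except with probability $1/20+2Vp_0\le0.15$, all last-level estimates and all estimates of low examples are accurate. In that case every $i$ satisfies $0\le\xi_i\le[\gamma-m_i]_+$ and $m_i+\xi_i\ge\gamma-3\varepsilon$.

An example that is not low passes from level $\ell$ to the next with probability at most $p_\ell$. Its expected cost is therefore $O(\varepsilon^{-2}\log(2+V))$. A low example costs $O(\varepsilon^{-2}\log(2+n))$. Since $V\log(2+n)\le n\log(2+V)$, the expected total is $O(d+n\varepsilon^{-2}\log(2+V))$.

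Apply Markov's inequality with failure probability $0.1$, add the cost of Theorem 4.4, and replace $\varepsilon$ by $\varepsilon/4$. □

**Proof of Corollary 5.1.** If $R+\delta\ge1$, return $0$. Otherwise take $n=\lceil CB^2/\delta^2\rceil$ examples, with $C$ a large constant. The Rademacher bound [3] shows that the expected maximum deviation between empirical and true hinge loss, over the ball of radius $2B$, is $O(B/\sqrt n)$. So this deviation is at most $\delta/4$ with probability at least $7/8$. Assume that it is.

Put $R'=R+\delta/4$, $\nu=R'/B$ and $k=nR'$. Dividing the assumed predictor by $B$ shows that $\gamma^*\ge1/B$. Run the test four times with $\eta=c\delta/(BR')$ and $\gamma=1/B-15\eta$, where $c$ is a small constant.

Let $\gamma'=1/B-119\eta$. By Lemmas 4.1 and 4.2, with probability at least $7/8$ some run succeeds and every successful run has $H(\bar{\mathbf w},\gamma')\le S+O(\eta k)$. Then $\bar{\mathbf w}/\gamma'$ has norm at most $2B$ and empirical hinge loss at most
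$$R'\,\frac{1+O(\eta B)}{1-119\eta B}\le R'+\frac\delta4 .$$
Its expected hinge loss is thus at most $R+\delta$. By Lemma 4.3, the expected time is $O(d\eta^{-2}+\eta^{-4}/R')$, which is the stated bound. □

## B Analysis of the test

Let $\tau\le T$ be the last round executed, and let $\mathbb E_t$ denote expectation given everything before round $t$. One-step statements refer to executed rounds, and all processes are stopped after round $\tau$. For an array $f_t(i)$, write
$$\langle\!\langle f\rangle\!\rangle=\frac1{kT}\,\mathbb E\sum_{t\le\tau}\sum_if_t(i),\qquad U=\langle\!\langle u\rangle\!\rangle .$$

Since $\sigma/n=1/(k\eta^2T)$, the expected number of selections is $U/\eta^2$. The stopping rule allows at most $M\eta^{-2}+1$ selections, so $U\le M+1$. For the constant array $\nu$ we have $\langle\!\langle\nu\rangle\!\rangle\le S/k\le2$.

### B.1 One-step inequalities

Put $h_t(i)=g_t(i)-\xi_t(i)$. We omit indices when they are clear. We have $g\in[-1,3]$. A saturated example has $\xi\in[3,7]$ and $h=-4$. Since $14\eta\le\lambda_t\le M$, it follows that
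$$\lambda_t\alpha_t\le7\eta,\qquad\alpha_t\le1/2,\qquad\lambda_{\tau+1}\le2M.$$

The value of a probe satisfies
$$|\eta v|\le1/2,\qquad\mathbb E_tv^2\le16,\qquad|\mathbb E_tv-h|\le5\eta.\tag{2}$$
For a saturated example this is immediate. Otherwise the unclipped estimate $Y$ has mean $g$ and second moment at most $9$, and clipping changes it by $[|Y|-1/(2\eta)]_+\le\eta Y^2/2$.

**The probabilities are valid.** For $q\ge1$,
$$q^2\le q^2(q-1)+2.\tag{3}$$
A counter can grow only when $u\le\lambda_t\le M$. In that case (3) gives $(k/n)q^3\le2M+2$, and the counter grows by a factor of at most $3/2$. Hence $(k/n)q^3\le8M$ at all times. Since $\sigma\le1/(8M)$ and $\rho\le k/(8Mn)$, both $\sigma u$ and $\rho q^2$ are at most one. Also $\beta\le\eta$.

**Lemma B.1.** *Every counter satisfies*
$$\mathbb E_t\Big[\tfrac12(q_{t+1}-1)^2-\tfrac12(q_t-1)^2\Big]\le\frac{\rho\eta n}k\Big(uh+13\eta u+\frac{16\eta k}n\Big),\tag{4}$$
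$$\mathbb E_t\exp\big(1/q_{t+1}-1/q_t\big)\le\exp\big(-\rho\eta(h-101\eta)\big).\tag{5}$$

*Proof.* By (2), the left side of (4) is at most $\rho q^2\big((q-1)\eta(h+5\eta)+8\eta^2\big)$. Applying (3) gives (4).

For (5), let $s=\eta v$, so that $q+s\ge1/2$. A probe increases $1/q$ by at most
$$\frac1{q+s}-\frac1q=-\frac s{q^2}+\frac{s^2}{q^2(q+s)}\le\frac{-s+2s^2}{q^2}=:y .$$
Here $|y|\le2|s|/q^2\le1$, so $e^y\le1+y+y^2\le1+(-s+6s^2)/q^2$. The probe has probability $\rho q^2$. By (2), the left side of (5) is therefore at most $1+\rho(-\eta h+5\eta^2+96\eta^2)$, and (5) follows. □

### B.2 Martingale lemmas

We use a smaller filtration that hides the counter of an example until its first selection. Let $\kappa_i$ be the round of that selection, with $\kappa_i=\infty$ if there is none. Let $\mathcal G_t$ record the following for each round $s<t$:

1. the index $i_s$, whether it was selected, and $q_s(i_s)$ if it was;
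2. the values $q_{s+1}(i)$ for all $i$ with $\kappa_i\le s$.

Then $\mathbf w_t$, $\lambda_t$ and the event $\{\tau\ge t\}$ are $\mathcal G_t$-measurable.

*Given $\mathcal G_t$, the counters $q_t(1),\dots,q_t(n)$ are independent.* This follows by induction on $t$. Item 1 of round $t$ depends only on $q_t(i_t)$ and fresh randomness, so conditioning on it changes the law of that counter alone. Next, the counters make independent transitions, with kernels determined by $(\mathbf w_t,\lambda_t)$. Finally, item 2 reveals some of these independent variables and leaves the laws of the others unchanged.

Define $\tilde\xi_t(i)=\mathbb E[\xi_t(i)\mid\mathcal G_t]\ge0$ and
$$W=\frac1{k\eta T}\sum_{t\le\tau}\Big(\sum_i\tilde\xi_t(i)-(1+\eta)S\Big).$$

**Lemma B.2.** *We have $\mathbb Ee^W\le2M$ and $\langle\!\langle\xi\rangle\!\rangle\le3$.*

*Proof.* Since $-\log(1-\beta)\le\beta+\beta^2\le\beta(1+\eta)$, the price update gives
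$$\lambda_{t+1}^{-1}\le\lambda_t^{-1}(1-\alpha_t)e^{\beta(1+\eta)}.$$
Moreover $\mathbb E[\alpha_t\mid\mathcal G_t]=\sum_i\tilde\xi_t(i)/(k\eta T)$ and $\beta=S/(k\eta T)$. Let $W_t$ be the part of $W$ from rounds before $t$. Then $e^{W_t}/\lambda_t$ is a $\mathcal G_t$-supermartingale starting at one. The first claim follows from $\lambda_{\tau+1}\le2M$.

Jensen's inequality now gives $\mathbb EW\le\log400$. Hence
$$\langle\!\langle\xi\rangle\!\rangle=\langle\!\langle\tilde\xi\rangle\!\rangle\le2(1+\eta)+\eta\log400\le3.\qquad\square$$

The next lemma replaces the union bound over examples. Put
$$r_t(i)=\rho\eta\big(g_t(i)-\tilde\xi_t(i)-101\eta\big),\qquad R_i=\sum_{t\le\tau}r_t(i),\qquad P_i=\Pr(\kappa_i<\infty).$$

**Lemma B.3.** *For every $i$, $\ \mathbb E[R_i-3L]_+\le3e^{-L}P_i$.*

*Proof.* Write $R_i=R'+R''$, where $R'$ collects the rounds $t\le\kappa_i$ and $R''$ the later rounds.

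*Up to the first selection.* Define
$$\psi_t=\mathbb E[1/q_t(i)\mid\mathcal G_t],\qquad\phi_t=\mathbb E[1/q_{t+1}(i)\mid\mathcal G_t],\qquad p_t=\sigma\,\mathbb E[u_t(i)\mid\mathcal G_t].$$
All three lie in $[0,1]$. By (5), Jensen's inequality and the tower rule, $r_t(i)\le\psi_t-\phi_t$.

Consider a round $t<\kappa_i$. If $i_t\ne i$, conditional independence gives $\psi_{t+1}=\phi_t$. If $i_t=i$, the only new information about this counter is that $i$ was not selected. That event has conditional probability $1-p_t$. So $(1-p_t)\psi_{t+1}\le\phi_t$, and hence $\psi_{t+1}\le\phi_t+p_t$.

Let $\Lambda_t=\sum_{s<\min\{t,\kappa_i\}}p_s\mathbf 1[i_s=i]$ and $\Lambda=\Lambda_{\tau+1}$. With $m=\min\{\kappa_i,\tau\}$, telescoping yields
$$R'\le\psi_1-\phi_m+\sum_{t<m}(\psi_{t+1}-\phi_t)\le1+\Lambda .$$

Because $(1-p)e^p\le1$, the process $e^{\Lambda_t}\mathbf 1[\kappa_i\ge t]$ is a $\mathcal G_t$-supermartingale starting at one. Fix $x\ge1$, and stop the process when $\Lambda_t$ first reaches $x$, or else at time $\tau+1$. The sum $\Lambda_t$ grows only in rounds before $\kappa_i$. The stopped value is therefore at least
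$$1+(e^x-1)\mathbf 1[\Lambda\ge x]-\mathbf 1[\kappa_i<\infty].$$
Taking expectations gives $\Pr(\Lambda\ge x)\le P_i/(e^x-1)\le2e^{-x}P_i$. Since $L\ge1$, integration over $x\ge L$ gives
$$\mathbb E[R'-2L]_+\le\mathbb E[\Lambda-L]_+\le2e^{-L}P_i .$$

*After the first selection.* For $t>\kappa_i$, the counter $q_t(i)$ is $\mathcal G_t$-measurable, so $\tilde\xi_t(i)=\xi_t(i)$. By (5), the process
$$\exp\Big(1/q_t(i)+\sum_{\kappa_i<s<t}r_s(i)\Big)$$
is a supermartingale from time $\kappa_i+1$ on, with initial value at most $e$. Thus $\mathbb E\big[\mathbf 1[\kappa_i<\infty]e^{R''}\big]\le eP_i$. If $\kappa_i=\infty$, then $R''=0$. Using $[x]_+\le e^{x-1}$, we obtain $\mathbb E[R''-L]_+\le e^{-L}P_i$.

Adding the two bounds proves the lemma. □

### B.3 Proofs of the lemmas used in the main theorem

**Proof of Lemma 4.1.** Let $\mathbf w^*$ be optimal and put $\xi_i^*=[\gamma^*-\langle\mathbf w^*,\mathbf x_i\rangle]_+$. Then $\xi_i^*\le3$ and $\sum_i\xi_i^*\le S$.

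Selecting $i$ increases $\|\mathbf w_t-\mathbf w^*\|^2$ by at most $\eta^2-2\eta\langle\mathbf x_i,\mathbf w^*-\mathbf w_t\rangle$. The initial squared distance is at most one, so
$$\big\langle\!\big\langle u_t(i)\langle\mathbf x_i,\mathbf w^*-\mathbf w_t\rangle\big\rangle\!\big\rangle\le\eta(1+U)/2 .$$

The hypothesis gives $\langle\mathbf x_i,\mathbf w^*-\mathbf w_t\rangle\ge g_t(i)+15\eta-\xi_i^*$. Saturated examples have $\xi_t(i)\ge3\ge\xi_i^*$, while the others have $u_t(i)\le\lambda_t$ and $\xi_t(i)=0$. Therefore
$$\sum_iu_t(i)\xi_i^*\le\lambda_tS+\sum_i(u_t(i)-\lambda_t)\xi_t(i).$$
Combining these three inequalities,
$$\langle\!\langle uh\rangle\!\rangle+\langle\!\langle\lambda(\xi-\nu)\rangle\!\rangle+15\eta U\le\eta(1+U)/2.\tag{6}$$

We bound the first two terms from below. The potential in (4) is nonnegative and starts at zero. Summing (4) over examples and rounds gives
$$\langle\!\langle uh\rangle\!\rangle\ge-13\eta U-16\eta.\tag{7}$$

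In the price update, taking the maximum with $14\eta$ adds at most $14\eta\beta$. Using $1/(1-\alpha_t)\le1+\alpha_t+2\alpha_t^2$ and $\lambda_t\alpha_t\le7\eta$, we get
$$\lambda_{t+1}-\lambda_t\le\lambda_t(\alpha_t-\beta)+14\eta(\alpha_t+\beta).$$
Sum over rounds, take expectations and apply Lemma B.2:
$$\mathbb E\lambda_{\tau+1}-1\le\frac1\eta\langle\!\langle\lambda(\xi-\nu)\rangle\!\rangle+14\langle\!\langle\xi+\nu\rangle\!\rangle\le\frac1\eta\langle\!\langle\lambda(\xi-\nu)\rangle\!\rangle+70.\tag{8}$$

Substituting (7) and (8) into (6) yields $\mathbb E\lambda_{\tau+1}+\frac32U\le87.5$. The final value of the quantity in the stopping rule has expectation $\mathbb E\lambda_{\tau+1}+U<M/2$. Markov's inequality completes the proof. □

**Proof of Lemma 4.2.** Suppose the test does not fail, so that $\tau=T$. Put $\bar\xi_i=\frac1T\sum_t\tilde\xi_t(i)\ge0$. Since $\rho\eta T=L/\eta$,
$$\gamma-104\eta-\langle\bar{\mathbf w},\mathbf x_i\rangle=\bar\xi_i+\frac\eta L(R_i-3L).$$
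Also $\sum_i\bar\xi_i=(1+\eta)S+k\eta W$. Hence
$$[H(\bar{\mathbf w},\gamma-104\eta)-S]_+\le\eta S+k\eta[W]_++\eta\sum_i[R_i-3L]_+ .$$

The bound on the number of selections gives
$$\sum_iP_i\le\min\{n,M\eta^{-2}+1\}\le(M+1)ke^L.$$
By Lemmas B.2 and B.3, the expectation in question is at most $\eta k\,(2+2M/e+3(M+1))\le800\eta k$. □

**Proof of Lemma 4.3.** Draw $i_1,\dots,i_T$ in advance, and record the last occurrence of each drawn index in a hash table. Simulate a counter only until the last occurrence of its index. Counters of undrawn indices are never created. This does not change the law of the output.

Between two probes of an example, its probe probability is constant. We can thus draw the time of its next probe from a geometric distribution and store the example in a list for that round. Coordinates are sampled from an alias table, which takes $O(d)$ time to build and $O(1)$ time per sample [17]. The table and the running sum of predictors are updated only at selections and at the end. The total cost is $O(T+d\eta^{-2})$, plus $O(1)$ for each simulated probe.

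By (3), the expected number of probes in the full process is at most
$$\rho Tn(U+2)=O(nL\eta^{-2}).$$
A probe of $i$ in round $t$ is simulated only if $i\in\{i_{t+1},\dots,i_T\}$. This event is independent of the process through round $t$ and has probability at most $\min\{1,T/n\}$. The expected time is therefore
$$O\big(T+d\eta^{-2}+\min\{1,T/n\}\,nL\eta^{-2}\big).$$

Let $x=\min\{n,\eta^{-2}\}/k$. If $x\ge1$, then $L=O(\log(1+x))$ and $T=O(nL\eta^{-2})$. If $x<1$, then $k\le n$ forces $x=1/(k\eta^2)$. In that case $L=O(1)$, $T=O(nx)$ and $x=O(\log(1+x))$. Both cases give $O(F(\eta,k))$. □

## C Proof of the lower bounds

Put $\mu=40\varepsilon$ and $D=d-1$. We give distributions over instances. By averaging over its random bits, we may assume the algorithm is deterministic. We stop it after $Q$ accesses, and we may assume that it never repeats an access and always outputs a vector in the unit ball.

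### C.1 Fixing the number of margin violations

Let $K$ be an integer with $\max\{1,S\}\le K\le cn$. Put $n'=n-K$ and $\gamma_0=S/(2K)$. Given unit vectors $z_1,\dots,z_{n'}\in\mathbb R^D$ with mean $\bar z$, form the data set consisting of

- the *regular* examples $(1,z_i)/\sqrt2$, for $i\le n'$;
- $K$ *anchors*, each equal to $(-1,0)/\sqrt2$.

Write $\mathbf w=(w_0,v)$. The coordinate $w_0$ plays the role of the threshold in the variational formula for conditional value-at-risk [15].

**Lemma C.1.** *(i) If $(\mathbf w,\gamma)$ is feasible and $I$ is a set of $K$ regular examples, then*
$$\gamma\le\gamma_0+\frac1{2\sqrt2K}\sum_{i\in I}\langle v,z_i\rangle .$$
*In particular, $\gamma^*\le\gamma_0+\|\bar z\|$.*

*(ii) If $\|v^*\|\le1$, $s\in[0,1]$, and $b:=\sum_i[s-\langle v^*,z_i\rangle/2]_+\le S$, then $\gamma^*\ge\gamma_0+s/2-b/(2K)$.*

*Proof.* For (i), the sum of $\gamma-\langle\mathbf w,\mathbf x_i\rangle$ over $I$ and the anchors is at most $S$, and $w_0$ cancels from this sum. Averaging over $I$ gives the second statement.

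For (ii), let $\gamma$ be the claimed value and $t=\gamma-s\in[-1/2,1/2]$. The vector $(\sqrt2t,v^*/\sqrt2)$ has norm at most one. At margin $\gamma$, the regular examples need total slack $b$ and the anchors need $K(2\gamma-s)=S-b$. □

Call a distribution of $(z_i)$ *hard for $Q$ accesses* if it has the following two properties.

- **(P1)** With probability at least $0.9$, we have $\|\bar z\|\le20\mu$, and some $v^*$ in the unit ball satisfies $\langle v^*,z_i\rangle\ge\mu/4$ for all $i$.
- **(P2)** For every algorithm making $Q$ accesses and returning $v$, with probability at least $0.8$ there are $K$ rows whose average value of $\langle v,z_i\rangle$ is at most $\mu/32$.

On the event in (P1), Lemma C.1 with $s=\mu/8$ gives
$$\gamma_0+\mu/16\le\gamma^*\le\gamma_0+20\mu.$$
On the event in (P2), the output has value at most $\gamma_0+\mu/64<\gamma_0+\mu/16-\varepsilon$. An algorithm that succeeds with probability $1/2$ on each instance satisfying (P1) would avoid the event in (P2) with probability at least $0.45$. This is impossible, so $Q$ accesses do not suffice.

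These instances have $k^*=\Theta(K)$ when $K\le1+S/\varepsilon$. First, $\gamma^*\ge\gamma_0$ gives $k^*\le2K$. If $S<\varepsilon$, then $K=1$. Otherwise $\varepsilon\le2S/K$, so $\gamma^*+\varepsilon=O(S/K)$.

### C.2 The term $d/\varepsilon^2$

We plant single coordinates, following the approach of [7]. Split the rows into $m=\lfloor\mu^{-2}\rfloor$ groups, each of size at most $2n'/m$. Every row of group $g$ equals the basis vector $e_{j_g}$, where the $j_g$ are independent and uniform in $[D]$.

The normalized indicator of $\{j_1,\dots,j_m\}$ has inner product at least $\mu$ with every row. Also $\mathbb E\|\bar z\|^2\le4(1/m+1/D)\le16\mu^2$. Markov's inequality gives (P1).

Call a group *resolved* once its nonzero coordinate has been found or at least $D/2$ of its coordinates have been read. An access to an unresolved group finds the nonzero coordinate with probability at most $2/D$. So the expected number of resolved groups is at most $4Q/D$. The expected number of ordered pairs $g\ne g'$ with $j_g=j_{g'}$ is at most $m^2/D$. Therefore
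$$\mathbb E\sum_{g\text{ resolved}}|v(j_g)|\le\mathbb E\Big\|\sum_{g\text{ resolved}}e_{j_g}\Big\|\le\sqrt{\frac{4Q+m^2}D}.$$

Given the transcript, the coordinate of an unresolved group is uniform on more than $D/2$ positions. The conditional mean of $|v(j_g)|$ is then at most $\sqrt{2/D}$. Altogether,
$$\mathbb E\,\frac1{n'}\sum_i|\langle v,z_i\rangle|\le2\sqrt{\frac2D}+2\sqrt{\frac{4Q}{Dm^2}+\frac1D}.$$
This is at most $\mu/160$ when $C$ is large and $Q$ is a small constant times $Dm$. Markov's inequality gives (P2) for some $Q=\Omega(d\varepsilon^{-2})$.

The same bound holds for every $\nu\in[0,1]$ if we omit the anchors and use $n$ such rows directly as the data. In that case $\gamma^*\ge\nu+\mu$, whereas every feasible $(v,\gamma)$ has $\gamma\le\nu+\langle v,\bar z\rangle$.

### C.3 Hidden rows

Let $\mathcal D(N,\pi)$ be the following distribution of $N$ independent rows in $\{\pm D^{-1/2}\}^D$. A row is *special* with probability $\pi$ and *ordinary* otherwise. Given its type, its signs are independent with mean $\mu_i$, where $\mu_i=0$ for special rows and $\mu_i=\mu$ for ordinary rows.

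**Lemma C.2.** *There are absolute constants $c_1,C_1>0$ with the following property. Suppose*
$$N\ge C_1\mu^{-2},\qquad D\ge C_1\mu^{-2}\log N,\qquad1\le\ell\le\log N,\qquad\pi Ne^{-\ell}\ge200 .$$
*Let an algorithm read at most $Q=c_1N\ell\mu^{-2}$ entries of a matrix drawn from $\mathcal D(N,\pi)$. Let it return $v$ in the unit ball and a set $E$ of at most $N/10$ rows. Then, with probability at least $0.9$, at least $\pi Ne^{-\ell}/8$ rows outside $E$ have $\langle v,z_i\rangle\le\mu/32$.*

*Proof.* Let $Q_i$ be the number of entries read from row $i$, and let $z_i^\circ$ be that row with its unread entries set to zero. Put $Y_i=\sum\log(1+\mu s)$, summed over the signs $s$ read from the row. The likelihood ratio of special to ordinary is $e^{-Y_i}$.

Call row $i$ *quiet* if $i\notin E$, $Y_i\le\ell$ and $\langle v,z_i^\circ\rangle\le\mu/32$. Quietness is determined by the transcript. We first show that at least half of the rows are quiet with probability at least $0.98$.

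*Likelihood ratios.* Given the types, the sum of the signs read from row $i$ equals $\mu_iQ_i$ plus a martingale term. That term has second moment at most $\mathbb EQ_i$. Since $\log(1+x)\le x$,
$$\mathbb E[Y_i]_+\le\mu^2\,\mathbb EQ_i+\mu\sqrt{\mathbb EQ_i}.$$
The average of the right side over $i$ is at most $c_1\ell+\sqrt{c_1\ell}$, which is at most $\ell/1000$ for small $c_1$. So, with probability at least $0.99$, at most $N/10$ rows have $Y_i>\ell$.

*Observed inner products.* At most $64^2Q/D\le N/10$ rows have $Q_i>D/64^2$. Let $\zeta_i$ be obtained from $z_i^\circ$ by subtracting $\mu_i/\sqrt D$ at each position that was read. Every row with $Q_i\le D/64^2$ satisfies
$$\langle v,z_i^\circ\rangle\le\langle v,\zeta_i\rangle+\mu/64 .$$

Condition on the types. Fix a unit vector $y$ and a set $I$ of $b=\lceil N/10\rceil$ rows. The sum $\sum_{i\in I}\langle y,\zeta_i\rangle$ is a martingale in the order of access. Reading entry $(i,j)$ with $i\in I$ adds a centered variable whose range has length $2|y(j)|/\sqrt D$. On every path, the squares of these lengths sum to at most $4b/D$. By the Azuma–Hoeffding inequality, the sum exceeds $\mu b/128$ with probability at most $\exp(-\mu^2bD/2^{15})$.

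Take a union bound over at most $2^N$ sets $I$ and over a $1/2$-net of the sphere of size at most $5^D$. Both $\mu^2N$ and $\mu^2D$ are at least $C_1$. So for large $C_1$, with probability at least $0.99$, every such $I$ has $\|\sum_{i\in I}\zeta_i\|\le\mu b/64$. On this event, fewer than $N/10$ rows have $\langle v,\zeta_i\rangle>\mu/64$. Counting $E$ as well, at most $4N/10$ rows fail to be quiet.

*Conclusion.* Condition on a transcript with at least $N/2$ quiet rows. The rows remain independent, because a transcript only fixes the values of certain entries. A quiet row is special with conditional probability
$$\frac{\pi e^{-Y_i}}{\pi e^{-Y_i}+1-\pi}\ge\pi e^{-\ell}.$$
If it is special, its unread entries are symmetric. With probability at least $1/2$ they contribute at most zero to $\langle v,z_i\rangle$.

The number of rows we want thus dominates a binomial variable with mean at least $\pi Ne^{-\ell}/4\ge50$. By Chebyshev's inequality, this variable reaches half of its mean with probability at least $0.92$. Since $0.98\cdot0.92>0.9$, the lemma follows. □

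### C.4 Proof of Theorem 6.1

**Part (b).** Section C.2 supplies the term $d\varepsilon^{-2}$. For the other term, put
$$G=\frac1{100\mu^2},\qquad r=\Big\lceil\frac{600K}G\Big\rceil,\qquad N=\Big\lfloor\frac{n'}r\Big\rfloor,\qquad\pi=\frac GN,\qquad\ell=\log\frac{rG}{200K}.$$
For small $c$ we have $G\ge600$. Hence $r\le K$ and $\log3\le\ell\le\log G$.

If $r=1$, then $N=n'\ge n/2$. If $r>1$, then $N=\Omega(nG/K)$. In both cases $N\ge C_1\mu^{-2}$ once $c$ is small and $C$ is large, and
$$N\ell=\Omega\Big(n\log\Big(1+\frac1{K\varepsilon^2}\Big)\Big).$$

Draw $N$ rows from $\mathcal D(N,\pi)$, and repeat each between $r$ and $2r$ times to obtain $n'$ rows. We have $\pi Ne^{-\ell}=200K/r\ge200$. Lemma C.2 with $E=\emptyset$ gives at least $25K/r$ original rows, and hence at least $K$ repeated rows, with inner product at most $\mu/32$. This is (P2) for $Q=c_1N\ell\mu^{-2}$.

For (P1), let $o=(1,\dots,1)/\sqrt D$, and let $y$ be $\mu$ times the sum of the special rows among the $N$ originals. Then $\mathbb E\|y\|^2=1/100$ and $\mathbb E\langle y,o\rangle^2=1/(100D)$. With probability at least $0.98$, we thus have $\|y\|\le1$ and $|\langle y,o\rangle|\le1/4$.

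Put $v^{(i)}=o+y-\mu z_i$ for special $i$, and $v^{(i)}=o+y$ for ordinary $i$. Given the types, $v^{(i)}$ is independent of $z_i$. Hoeffding's inequality gives
$$\Pr\Big(\|v^{(i)}\|\le3\ \text{ and }\ \langle v^{(i)},z_i-\mu_io\rangle<-\mu/4\Big)\le e^{-\mu^2D/288}\le\frac{0.01}N.$$
So, with probability at least $0.97$, ordinary rows have $\langle o+y,z_i\rangle\ge3\mu/4-\mu/4$, and special rows have $\langle o+y,z_i\rangle\ge\mu-\mu/4$. We take $v^*=(o+y)/2$. Finally, $\mathbb E\|\bar z\|^2\le\mu^2+2/N\le2\mu^2$, so $\|\bar z\|\le20\mu$ with probability at least $0.99$. This proves (P1), and with it part (b).

**Part (a).** If $\nu\le c/2$, apply (b) with $K=\max\{1,\lceil S\rceil\}$. Otherwise $F(\varepsilon,1+\nu n)=O(d\varepsilon^{-2}+\varepsilon^{-4})=O(d\varepsilon^{-2})$, and the last paragraph of Section C.2 applies.

**Part (c).** Part (a) gives the term $d\varepsilon^{-2}$, and it gives the whole claim when $S\le1/\varepsilon$. Suppose then that $S>1/\varepsilon$. Take $K=\lceil S\rceil$ anchors, and draw $N=n'$ rows from $\mathcal D(N,\pi)$ with $\pi N=K/1000$.

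By the inequalities of Markov and Hoeffding, the following hold together with probability at least $0.9$: at most $K/10$ rows are special, $\|\bar z\|\le20\mu$, and $\langle o,z_i\rangle\ge\mu_i-\mu/2$ for all $i$. On this event, apply Lemma C.1(ii) with $v^*=o$ and $s=\mu/4$. Here $b\le K\mu/20\le S$, so $\gamma^*\ge\gamma_0+\mu/10$.

Consider a correct explicit solution $(\mathbf w,\xi)$ on such an instance. Its value $\gamma$ is at least $\gamma_0+\mu/16$. Put $t=\gamma-w_0/\sqrt2$, and let $S'$ be the total slack of the regular examples. Each anchor needs slack at least $2\gamma-t$, so
$$0\le S'\le S-K(2\gamma-t)\le K(t-\mu/8).$$
In particular, $t\ge\mu/8$. Every regular example satisfies
$$\langle v,z_i\rangle/\sqrt2+\xi_i\ge t.\tag{9}$$
Averaging (9) gives $t\le20\mu+Kt/N$. Hence $t\le40\mu$ and $S'\le40K\mu$.

The set $E=\{i\le N:\xi_i>\mu/16\}$ therefore has at most $640K\le N/10$ elements. By (9), every row outside $E$ has $\langle v,z_i\rangle\ge\mu/16$.

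Now apply Lemma C.2 with $\ell=\log(K/(2\cdot10^5))$, replacing $E$ by the empty set whenever the algorithm's output makes it too large. With $c_1N\ell\mu^{-2}$ accesses, the outcome just described has probability at most $0.1$. A correct algorithm would achieve it with probability at least $0.45$. Since $K\ge S>1/\varepsilon\ge1/c$, we have $\ell=\Omega(\log((1+S)/\varepsilon))$, which completes the proof. □
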